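# Variable Selection and Identification of Coprime Additive Nonlinear Systems Under Arbitrary Bounded Exogenous Disturbances

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nonparametric additive nonlinear ARX systems are studied without a model for the disturbance. The disturbance may be any bounded sequence, colored, biased or deterministic, that does not react to recent inputs. The input is i.i.d. uniform, the output is bounded, the additive functions have β ≥ 2 bounded derivatives, and the order has a fixed known bound. The system must also satisfy a nondegeneracy condition and a nonlinear coprimeness condition. Under these assumptions, an estimator based on convex optimization finds the order and recovers every additive function from one trajectory, up to a constant and on the region that the input frequently reaches. Its error has the univariate order $n^{-\beta/(2\beta+1)}$, which is minimax optimal. In the same setting, instruments that are functions of the input can fail to identify the system at all. Variable selection is strongly consistent when the contributing functions vary on the reached region. The rate extends to exponentially many independent inputs if the output bound stays fixed. If the system has a common factor on its whole output range, a system of lower order generates exactly the same data.**

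***Index Terms*—Additive nonlinear systems, arbitrary disturbances, coprimeness, instrumental variables, minimax rate, variable selection.**

## I. Introduction

A basic fact of linear system identification is that a plant in open loop can be identified without a noise model. If its numerator and denominator are coprime and the input is white, instrumental variable (IV) methods are consistent whatever the spectrum of the disturbance [1], [2]. With a randomized input, the disturbance need not even be stochastic [3], [4]. This matters in practice, where disturbances include drifts, periodic loads and unmeasured inputs.

For nonlinear systems of unknown structure, a standard way to avoid the curse of dimensionality is the additive nonlinear ARX (ANARX) model

$$y_k=\sum_{j=1}^m f_j(y_{k-j})+\sum_{j=0}^m g_j(u_{k-j})+v_k,\qquad k=1,\dots,n. \tag{1}$$

Mu, Zheng and Bai [5] combined smooth backfitting with the nonnegative garrote to estimate the functions in (1) at a univariate rate and to select those that contribute. They take $v_k$ to be i.i.d. Related results on additive autoregression [6], [7] also need the disturbance to have zero mean given the regressors. A colored disturbance is correlated with past outputs, so regression methods then generally converge to the wrong functions.

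Laurain, Tóth, Piga and Zheng [8] addressed this problem by bringing instruments into kernel-based identification, and obtained consistency without a noise model. However, when the instruments are functions of the input, recovering $f_j$ is a nonparametric IV problem. Such problems are ill-posed, and their rates are slower than those of regression [9], [10]. Section V gives a first-order system that no instrument of this kind identifies.

Other approaches restrict the disturbance. Lagged outputs are valid instruments if the noise has short memory [11]. Adversarial disturbances are treated in [12], for a finite basis and attacks that occur with small probability. In static models with i.i.d. data, independence of the instrument is known to give more information than uncorrelatedness [13]. Control functions [14], [15] avoid ill-posedness there, provided that the conditional mean of the disturbance is a smooth function of the control variable.

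This paper shows that the linear principle holds for (1), with no loss in the nonparametric rate. The assumptions are an i.i.d. input of known law, bounded outputs, smooth functions, a fixed order bound, nondegeneracy and coprimeness. Under them, the following results are proved.

1) The order is found, and each function is estimated on the reached region at the rate $n^{-\beta/(2\beta+1)}$. The bound is uniform over all disturbances that do not react to recent inputs (Theorem 1).
2) The rate cannot be improved even for white noise, and coprimeness cannot be dropped (Theorem 2).
3) Variables whose functions vary on the reached region are selected consistently (Theorem 3). Exponentially many further independent inputs can be included at the same rate (Theorem 4).

Neither stationarity nor mixing is used. We know of no earlier univariate rate for (1) without a model for the disturbance. The assumptions are not uniformly weaker than those of [5], which needs neither a known input law nor coprimeness.

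Three ideas are borrowed. Centering a test function under a known randomization goes back to the g-estimation of Robins [16]. The delayed adversary of Assumption 1 follows [4]. The min–max form of the criterion follows [17]. The new work is to show that these instruments determine the system up to a linear filter, that they do so stably, and that estimating them costs nothing in the rate.

Section II states the assumptions. Section III gives the estimator, its rate and the converse results. Section IV treats variable selection and many inputs. Sections V and VI contain examples and conclusions, and the Appendix contains the proofs.

*Notation:* Throughout, $\delta=n^{-\beta/(2\beta+1)}$, so that $n\delta^2=n^{1/(2\beta+1)}$. The positive constants $C,c$ depend only on the parameters $\beta,L,M,\kappa,\kappa',\rho$ introduced below. "With high probability" (w.h.p.) means with probability at least $1-Ce^{-n\delta^2}$. For an interval $J$,

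$$\operatorname{osc}_J\phi=\sup_{x,x'\in J}|\phi(x)-\phi(x')|,\qquad |\phi|_J^2=\inf_{\tau\in\mathbb R}\int_J(\phi-\tau)^2 .$$

For functions of an input, integrals, oscillations and $\|\cdot\|_2$ refer to $[0,1]$, and $\operatorname{Var}\phi=|\phi|^2_{[0,1]}$. The average of $Z_t$ over $M<t\le n-2M$ is written $P_nZ_t$.

## II. Problem Formulation

Consider (1) with unknown order $1\le m\le M$. The input is indexed so that $g_0$ is its first nonconstant term; an unknown delay is treated in Remark 1. Constants can be absorbed into $v_k$, so each function is sought up to a constant.

Fix an integer $\beta\ge2$ and $L\ge1$. Functions of the output are defined on $[-4L,4L]$, and functions of the input on $[0,1]$. On either domain, $\mathcal S(K)$ is the set of functions whose weak derivatives of orders $0,\dots,\beta$ are bounded by $K$.

*Assumption 1:* There is a filtration $\{\mathcal F_k\}$, with $\mathcal F_k=\mathcal F_0$ for $k<0$, such that:

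i) the initial state is $\mathcal F_0$-measurable;
ii) for $k\ge1$, $u_k$ is $\mathcal F_k$-measurable, uniform on $[0,1]$ and independent of $\mathcal F_{k-1}$;
iii) $v_k$ is $\mathcal F_{k-3M-1}$-measurable.

Every deterministic disturbance is allowed, as is every random disturbance independent of the input. Other known input laws reduce to the uniform law by the quantile transform, provided that the transformed $g_j$ remain smooth.

*Assumption 2:* All $f_j,g_j$ belong to $\mathcal S(L)$, and $\int g_0=0$. Almost surely, all outputs lie in a compact interval $Y\subset[-L,L]$.

This implies $|v_k|\le(2M+2)L$. Write

$$g=g_0,\qquad X=g([0,1]),\qquad w_k=y_k-g(u_k).$$

The variable $w_k$ is $\mathcal F_{k-1}$-measurable, and $w_k+X$ is the set of outputs that $u_k$ could have produced. Call $w$ *admissible* if $w+X\subset Y$. Almost surely, $w_k$ is admissible for all $k\ge1$. With $H_j(w,u)=f_j(w+g(u))+g_j(u)$, the system becomes

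$$w_k=v_k+\sum_{j=1}^mH_j(w_{k-j},u_{k-j}). \tag{2}$$

*Assumption 3:* For some $\kappa\in(0,1]$, $\operatorname{osc}g\ge\kappa$. There is an unknown $r\in\{1,\dots,m\}$ such that, for every admissible $w$, $H_j(w,\cdot)$ is constant for $1\le j<r$ and $\operatorname{osc}H_r(w,\cdot)\ge\kappa$.

Thus an input acts a second time, and it does so at every operating point. Some such condition is needed. For example, $y_k=f(y_{k-1})-f(u_{k-1})+u_k$ with $y_0=u_0$ gives $y_k=u_k$ for every $f$.

For $\mu\in\mathbb C$, define the analogues of the denominator and the numerator by

$$A_\mu(y)=\mu^my-\sum_{j=1}^m\mu^{m-j}f_j(y),\qquad B_\mu(u)=\sum_{j=0}^m\mu^{m-j}g_j(u).$$

Call $\mu$ a *common zero on $J$* if $A_\mu$ is constant on $J$ and $B_\mu$ is constant on $[0,1]$.

*Assumption 4:* For some $\kappa'>0$, all $\mu\in\mathbb C$ and all intervals $J\subset Y$ of length $\kappa/2$,

$$\operatorname{osc}_JA_\mu+\operatorname{osc}B_\mu\ge\kappa'. \tag{3}$$

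By compactness, such a $\kappa'$ exists exactly when none of these intervals has a common zero. If the $f_j$ are real analytic on $Y$, this just means that there is no common zero on $Y$. For linear systems it is ordinary coprimeness.

An arbitrary disturbance can keep the output away from any given region, so the error bound must reflect where the output has been. Fix $0<\rho\le\kappa/8$ and put

$$\pi_n(J)=\inf_{x\in J}P_n\mathbf 1\{[x-\rho,x+\rho]\subset w_t+X\}.$$

This measures how often the input could reach each point of $J$ with margin $\rho$. Some interval of length $\rho$ contains a fraction $c$ of the $w_t$. Hence there is always an interval

$$J_n\subset Y\ \text{ of length }\kappa/2\ \text{ with }\ \pi_n(J_n)\ge c. \tag{4}$$

## III. Identification of the ANARX System

### A. Instruments and Identification Algorithm

A *pair* $D=(\Delta,G)$ is identified with the function $D(y,u)=\Delta(y)+G(u)$. We write $D[k]=D(y_k,u_k)$, and a single function $\Delta$ of the output stands for $(\Delta,0)$. The ideal instrument is

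$$\psi_t(D)=D[t]-\int D(w_t+g(s),s)\,ds .$$

It has zero mean given $\mathcal F_{t-1}$, so it is uncorrelated with older signals and with nearby disturbances. Its conditional covariance with $D[t]$ is the conditional variance of $D[t]$. This does not decay as $\Delta$ oscillates faster, which is why no ill-posed problem arises.

Three difficulties remain.

- The variable $w_t$ must be estimated, and its error is multiplied by $\Delta'$. The weight $a_t$ below allows this derivative to be removed by integration by parts.
- Later outputs also depend on $u_t$, and they may fall where the functions are poorly estimated. The weight $b$ prevents this.
- The instrument vanishes for $D=y-g(u)$, so every lag leaves one scalar undetermined. Coprimeness fixes these scalars once $2m$ lags are tested.

The algorithm uses only $\beta,L,M$ and $\rho$. Put

$$\gamma=\rho/128,\qquad \eta=1/\lceil18L^3/\gamma\rceil,\qquad T_p(x)=(1-|x/\eta-p|)_+\quad(p\in\mathbb Z).$$

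The tent functions $T_p$ sum to one.

**Step 1: The leading input function.** Let $\widehat g=\widehat g_0$ minimize $\int\phi^2-2P_n[y_t\phi(u_t)]$ over $\phi\in\mathcal S(L)$ with $\int\phi=0$. Put $\widehat w_k=y_k-\widehat g(u_k)$.

**Step 2: The weights.**

1) Call $p$ *frequent* if $P_nT_p(\widehat w_t)\ge\delta^{3/4}$. For frequent $p$, integers $0<q<1/\eta$ and $1\le j\le M$, compute
$$S^j_{pq}=-\frac{P_n[T_p(\widehat w_t)T_q'(u_t)y_{t+j}]}{\eta\,P_nT_p(\widehat w_t)} .$$
Let $\widehat r$ be the least $j$ for which some $|S^j_{pq}|\ge2\gamma$.

2) Retain $(p,q)$, where $0<q<1/\eta$, if $p$ is not frequent or $|S^{\widehat r}_{pq}|\ge2\gamma$. Put
$$\alpha(w,u)=\sum_{(p,q)\text{ retained}}T_p(w)T_q(u),\qquad a_t=\alpha(\widehat w_{t-\widehat r},u_{t-\widehat r})^2 .$$

3) Let $U$ be the union of the intervals $[q\eta,(q+1)\eta]\subset[0,1]$ on which $|\widehat g'|\ge\rho$ and $\widehat g$ stays at distance at least $\rho$ from its minimum and maximum. Put $b=\mathbf 1_U$ and $a_{t,j}=a_t\prod_{i=1}^{j-1}b(u_{t+i})$.

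**Step 3: The order and the remaining functions.** Let $\Theta_l$ be the set of lists $\theta=(\theta_1,\dots,\theta_l)$ of pairs in $\mathcal S(L)^2$. Define

$$e_k(\theta)=\widehat w_k-\sum_{i=1}^l\theta_i[k-i],\qquad \widehat\psi_t(D)=D[t]-\int D(\widehat w_t+\widehat g(s),s)\,ds,$$

$$Q_n(\theta)=\max_{1\le j\le2M}\ \sup_{D\in\mathcal S(1)^2}P_n\Big[a_{t,j}\big(e_{t+j}(\theta)\widehat\psi_t(D)-\widehat\psi_t(D)^2\big)\Big]. \tag{5}$$

Let $\widehat m$ be the least $l\in\{1,\dots,M\}$ with $\min_{\Theta_l}Q_n\le\delta$. Let $\widehat\theta=((\widehat f_j,\widehat g_j))_{1\le j\le\widehat m}$ be a minimizer over $\Theta_{\widehat m}$.

If no index qualifies for $\widehat r$ or $\widehat m$, use $M$. The criterion $Q_n$ is a supremum of affine functions of $\theta$, so Steps 1 and 3 are convex problems.

### B. Convergence Analysis

*Theorem 1:* Suppose that Assumptions 1–4 hold. With probability at least $1-C\exp(-n^{1/(2\beta+1)})$, we have $\widehat m=m$ and

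$$\operatorname{Var}(\widehat g_j-g_j)\le Cn^{-2\beta/(2\beta+1)},\qquad 0\le j\le m,$$

$$\pi_n(J)\,|\widehat f_j-f_j|_J^2\le Cn^{-2\beta/(2\beta+1)},\qquad 1\le j\le m,$$

simultaneously for all intervals $J\subset Y$.

*Proof:* Given in the Appendix. ■

The constant is the same for all disturbances permitted by the assumptions. These include $v_k\equiv0$, when the noise provides no excitation.

*Theorem 2:*

1) Let Assumption 2 hold for i.i.d. uniform inputs, with a deterministic disturbance and initial state. Suppose that there is a common zero on $Y$. Then a system of order less than $m$, with a bounded deterministic disturbance, produces the same output for every input sequence. So do infinitely many systems of order at most $m$ whose functions differ by more than constants.

2) Let $L\ge3$, $\kappa\le1/2$, $\kappa'\le1/4$ and $J=[0,1/2]$. For each large $n$ there is a finite family of first-order systems satisfying Assumptions 1–4, with i.i.d. disturbances, for which $P(\pi_n(J)<c)\le e^{-cn}$. Every estimator $\widetilde f_1$ has
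$$\mathbb E|\widetilde f_1-f_1|_J^2\ge cn^{-2\beta/(2\beta+1)}$$
for some member of this family.

*Proof:* Given in the Appendix. ■

For analytic $f_j$, a common zero on $Y$ is the only way in which Assumption 4 can fail. Under Assumptions 1–3, coprimeness is therefore the exact condition for such systems.

*Remark 1:* Suppose that the input delay is unknown but at most $M$, and that the disturbance is independent of the input. Run Step 1 with $y_{t+l}$ in place of $y_t$, for $l=0,1,\dots$. Its target is zero before the true delay and is $g$ at the true delay. The proof of Lemma 2 i) gives uniform convergence in both cases. Hence the first $l$ with $\operatorname{osc}\widehat g\ge4\rho$ is the delay w.h.p.

## IV. Variable Selection and High-Dimensional Systems

**Step 4: Variable selection.** For $j\le\widehat m$, select $u_{k-j}$ if $\operatorname{Var}\widehat g_j>\delta^2\log n$. Select $y_{k-j}$ if $P_n[a_t\widehat\psi_t(\widehat f_j)^2]>\delta^2\log n$.

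A variable *contributes* if its function is nonconstant on $[0,1]$ or on $Y$, respectively.

*Theorem 3:* Under Assumptions 1–4, the following hold w.h.p.

1) Only contributing variables are selected.
2) The variable $u_{k-j}$ is selected if $\operatorname{Var}g_j\ge C\delta^2\log n$.
3) The variable $y_{k-j}$ is selected if $\pi_n(J)|f_j|_J^2\ge C\delta^2\log n$ for some $J\subset Y$.

For a fixed system, suppose that every contributing $f_j$ is either analytic on $Y$ or nonconstant on an interval $J$ with $\liminf_n\pi_n(J)>0$ almost surely. Then, with probability one, exactly the contributing variables are selected for all large $n$.

*Proof:* Given in the Appendix. ■

Now let the system have $d\ge1$ further measured inputs, so that

$$v_k=v_k^\circ+\sum_{\ell=1}^d\sum_{j=0}^Mg_{\ell j}(x_{\ell,k-j}). \tag{6}$$

Steps 1–4 simply treat them as part of the disturbance. Afterwards, put $b_{t,j}=\prod_{i=0}^{j-1}b(u_{t+i})$ and let $\widehat g_{\ell j}$ minimize

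$$|U|^j\int\phi^2-2P_n\big[b_{t,j}\,e_{t+j}(\widehat\theta)\,\phi(x_{\ell,t})\big]$$

over $\phi\in\mathcal S(L)$ with $\int\phi=0$. Here $|U|$ is the length of $U$.

*Theorem 4:* In (6), let $g_{\ell j}\in\mathcal S(L)$ and $\int g_{\ell j}=0$. Let all $x_{\ell,k}$ and all $u_k$ with $k\ge1$ be i.i.d. uniform and independent of $v^\circ$ and the initial state. Let Assumptions 2–4 hold. With probability at least $1-Cd\,e^{-n\delta^2}$, the conclusions of Theorem 1 hold and

$$\max_{\ell,j}\|\widehat g_{\ell j}-g_{\ell j}\|_2^2\le C\delta^2,$$

where $C$ does not depend on $d$.

*Proof:* Given in the Appendix. ■

Thus $d$ may be as large as $\exp(n^{1/(2\beta+1)}/2)$, and the threshold of Step 4 applies to these inputs as well. No sparsity is assumed, although Assumption 2 bounds their combined amplitude.

## V. Examples

*Example 1:* After a shift of the input by two steps, and up to constants, the dynamic example of [5] has $m=3$ and

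$$g_0(u)=2u^3-\tfrac12,\qquad g_2(u)=\frac{3\sin2\pi u}{2-\sin2\pi u},$$

$$f_2(y)=-1.5\sin(0.8y),\qquad f_3(y)=-4e^{-0.1y^2}.$$

The other functions vanish, and the output is bounded for every bounded disturbance. Since $\operatorname{osc}g_2=4$ and $\operatorname{osc}f_2\le3$, Assumption 3 holds with $r=2$ and $\kappa=1$. The function $B_\mu=\mu^3g_0+\mu g_2$ is constant only for $\mu=0$, and $A_0=-f_3$ is constant on no interval. So Assumption 4 holds too. Theorems 1 and 3 therefore apply when the white noise of [5] is replaced by any bounded sequence independent of the input.

*Example 2:* Consider

$$y_k=f(y_{k-1})+(u_k-\tfrac12)+u_{k-1}^2+v_k,\qquad |f|\le\tfrac14,\quad|v_k|\le1, \tag{7}$$

with zero initial state and $f\in\mathcal S(3)$. Assumptions 2 and 3 hold with $Y=[-3,3]$, $r=1$ and $\kappa=1/2$. Since $B_\mu(0)-2B_\mu(1/2)+B_\mu(1)=1/2$, Assumption 4 holds with $\kappa'=1/4$.

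Let $f=0$, and let $v_k$ be i.i.d. uniform on $[-1,1]$ and independent of the input. Then $\cos(\pi y_{k-1})$ has zero mean given the entire input sequence, for $k\ge2$. The false model $f(y)=\frac14\cos\pi y$ thus has residuals uncorrelated with every function of the input, including every noise-free simulated output. No such instrument separates it from the true model, whereas Theorem 1 recovers $f$ at the optimal rate.

## VI. Conclusion

For smooth, nondegenerate and coprime ANARX systems with bounded outputs, an i.i.d. input of known law removes the need for a noise model. On the reached region, an arbitrary exogenous disturbance permits the same rate of estimation as white noise, and it also permits consistent variable selection.

The constants have not been optimized. They do not depend on the number of inputs, but those given by the proof grow at least exponentially with the order bound $M$. Better dependence on $M$, data-driven tuning and closed-loop operation remain open.

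## Appendix: Main Theoretical Proofs

By enlarging $C$, we may assume that $n$ is large. Let $\mathcal G_t=\mathcal F_{t-M-1}$. Given $\mathcal G_t$, the disturbances up to time $t+2M$ are fixed. The signals up to that time are then $C$-Lipschitz functions of the independent uniform variables $u_{t-M},\dots,u_{t+2M}$. By continuity, outside a null set the outputs lie in $Y$ for all values of these variables.

Conditional expectation given $\mathcal G_t$ means integration over these variables, and we put

$$\bar PZ_t=P_n\mathbb E[Z_t\mid\mathcal G_t].$$

*Functions and coefficients chosen from the data are held fixed in this integration.* This is legitimate because Lemma 1 is uniform in them, and Lemmas 3–6 hold pathwise for all their values.

Write $H=H_r$. Induction in (2), using Assumption 3, gives the following property.

**(★)** The variable $w_k$ does not depend on $u_i$ for $i>k-r$. It depends on $u_{k-r}$ only through the additive term $H(w_{k-r},u_{k-r})$.

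We also use three elementary facts. First, since $|g'|\le L$, every $F\ge0$ satisfies

$$\int_XF(x)\,dx\le L\int F(g(u))\,du. \tag{8}$$

Second, if $\phi\in\mathcal S(C)$ and the interval $I$ has length at least $c$, then

$$\sup_I|\phi'|^5\le C|\phi|_I^2. \tag{9}$$

Indeed, if $\sup_I|\phi'|=s$, then $|\phi'|\ge s/2$ on a subinterval of length $cs$. Third, if two intervals of length at most $C$ overlap in length at least $c$, then

$$|\phi|^2_{I\cup I'}\le C(|\phi|_I^2+|\phi|_{I'}^2). \tag{10}$$

This follows by comparing the two best constants on the overlap.

### A. Concentration and the Weights

*Lemma 1:* Let $Z_t(\vartheta)$ be $\mathcal F_{t+2M}$-measurable and bounded by $C$. Let $\vartheta$ consist of at most $C$ functions in $\mathcal S(C)$ and a label with at most $C$ values. Suppose that $Z_t$ is $C$-Lipschitz in these functions for the uniform norm. For any deterministic $\epsilon\in(0,1]$, w.h.p. for all $\vartheta$,

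$$|P_nZ_t-\bar PZ_t|\le\epsilon\bar PZ_t^2+C\delta^2/\epsilon. \tag{11}$$

In particular, if $Z_t\ge0$, then w.h.p. for all $\vartheta$,

$$\tfrac12\bar PZ_t-C\delta^2\le P_nZ_t\le2\bar PZ_t+C\delta^2. \tag{12}$$

*Proof:* Split the times into residue classes modulo $3M+1$. Along each class, $Z_t^\circ=Z_t-\mathbb E[Z_t|\mathcal G_t]$ is a bounded martingale difference sequence. For $0<\lambda\le c$,

$$\mathbb E[e^{\pm\lambda Z_t^\circ}|\mathcal G_t]\le\exp\big(\lambda^2\mathbb E[Z_t^2|\mathcal G_t]\big).$$

Hence, for fixed $\vartheta$, we have $|P_nZ^\circ_t|\le\lambda\bar PZ_t^2+Cx/(\lambda n)$ with probability at least $1-Ce^{-x}$.

The ball $\mathcal S(C)$ has uniform $s$-nets of log-cardinality at most $Cs^{-1/\beta}$ [18, Theorem 2.7.1]. Since $\delta^{-1/\beta}=n\delta^2$, the choices $\lambda=c\epsilon$ and $x=Cn\delta^2$ prove (11) on a $\delta$-net, with $\epsilon/2$ in the first term.

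Join a general $\vartheta$ to this net through nets of mesh $2^{-i}\delta$. By Azuma's inequality and a union bound, every link at level $i$ contributes at most $C2^{-i}\delta\cdot2^{i/(2\beta)}\delta$, except with probability $C\exp(-2^{i/\beta}n\delta^2)$. These contributions sum to $C\delta^2$, and the probabilities sum to $Ce^{-n\delta^2}$. The second moment at the net point is at most $2\bar PZ_t(\vartheta)^2+C\delta^2$, which proves (11).

For (12), use $Z_t^2\le CZ_t$ and a small constant $\epsilon$. ■

Lemma 1 is used a bounded number of times in proving Theorems 1 and 3, and we work on the intersection of the resulting events. The discrete choices of Step 2 serve as labels, since only boundedly many tents meet $[-2L,2L]$.

Let $\Gamma=\widehat g-g$, so that $\int\Gamma=0$ and $\widehat w_k=w_k-\Gamma(u_k)$. Let $X^\circ$ be $X$ with a piece of length $\rho/4$ removed at each end. Let $\alpha_1$ be the part of the sum defining $\alpha$ in which $p$ is frequent. Write $H_u=\partial H/\partial u$.

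*Lemma 2:* The following hold w.h.p.

i) $\|\Gamma\|_2\le C\delta$, and $|\Gamma|,|\Gamma'|\le\eta$ everywhere.

ii) $|U|\ge\eta$ and $g(U)\subset X^\circ$. The image under $g$ of Lebesgue measure on $U$ has density at most $C$.

iii) $\widehat r=r$. For every admissible $w$ and every $s_0\in[0,1]$, there is an interval $I\subset[0,1]$ of length $2\eta$ on which
$$\alpha(w-\Gamma(s),s)=1,\qquad |H_u(w,s)|\ge3\gamma,\qquad|H(w,s)-H(w,s_0)|\le\rho/8 .$$

iv) For admissible $w$, $\alpha_1(w-\Gamma(s),s)>0$ implies $|H_u(w,s)|\ge\gamma/2$. The weight $a_t'=\alpha_1(\widehat w_{t-r},u_{t-r})^2$ satisfies $a_t'\le a_t$ and $\bar P(a_t-a_t')\le C\delta^{3/4}$.

*Proof:* i) For centered $\phi$, $\bar P[y_t\phi(u_t)]=\int g\phi$. Minimality of $\widehat g$ therefore gives

$$\|\Gamma\|_2^2\le2(P_n-\bar P)[y_t\Gamma(u_t)].$$

By (11) with small $\epsilon$, $\|\Gamma\|_2\le C\delta$. By (9), $\sup|\Gamma|\le\sup|\Gamma'|\le C\delta^{2/5}\le\eta$.

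ii) The range of $\widehat g$ has length at least $\kappa-2\eta\ge6\rho$. While crossing the middle third of its range, $\widehat g$ has slope at least $2\rho$ in modulus at some point. Since $L\eta\le\rho$, a grid interval containing that point belongs to $U$. On $U$ we have $|g'|\ge\rho/2$, and $g$ stays at distance at least $\rho/2$ from the ends of $X$. The density is thus at most $2/(\rho\eta)$.

iii) We have $|H_u|\le2L^2$. Also, $H_u$ changes by at most $3L^3\eta\le\gamma/6$ when either argument moves by $\eta$. By (★) and integration by parts,

$$\mathbb E[-\eta^{-1}T_q'(u_t)y_{t+j}\mid\mathcal F_{t-1}]=\begin{cases}0,&1\le j<r,\\ \eta^{-1}\int T_q(s)H_u(w_t,s)\,ds,&j=r.\end{cases}$$

If $T_p(w_t)>0$, the second expression is within $\gamma/3$ of $H_u(p\eta,q\eta)$.

Replacing $\widehat w_t$ by $w_t$ changes the numerator and denominator of $S_{pq}^j$ by at most $CP_n|\Gamma(u_t)|$. This is at most $C\delta$, by (12) applied to $\Gamma(u_t)^2$. Replacing the summands by their conditional means given $\mathcal F_{t-1}$ costs another $C\delta$, by (11) with $\epsilon=\delta$. For frequent $p$, these changes affect the ratio by at most $C\delta^{1/4}$. Hence

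$$|S_{pq}^j|\le\gamma\quad(j<r),\qquad|S_{pq}^r-H_u(p\eta,q\eta)|\le\gamma. \tag{13}$$

Fix $w$ and $s_0$. By Assumption 3, there is an interval $I_0$ with endpoint $s_0$ on which $|H(w,\cdot)-H(w,s_0)|\le\rho/16$, with equality at the other endpoint. Points within $2\eta$ of $\{0,1\}$ contribute at most $8L^2\eta\le\rho/32$ to $\int_{I_0}|H_u|$. So some $s_1\in I_0\cap[2\eta,1-2\eta]$ has $|H_u(w,s_1)|\ge\rho/32=4\gamma$. Consequently,

$$|H_u(w',s)|\ge3\gamma\quad\text{if }|w'-w|\le2\eta\text{ and }|s-s_1|\le2\eta. \tag{14}$$

Some $p$ is frequent, and then $|p\eta-w_t|\le2\eta$ for some $t$. Apply (14) with $w=w_t$ and the grid point $q\eta$ nearest to $s_1$. By (13), $|S^r_{pq}|\ge2\gamma$, and so $\widehat r=r$.

For general $w$, take $I=[s_1-\eta,s_1+\eta]$. If $s\in I$ and $T_p(w-\Gamma(s))T_q(s)>0$, then $0<q<1/\eta$ and (14) applies at $(p\eta,q\eta)$. Thus $(p,q)$ is retained, which gives $\alpha=1$. The other two claims follow from (14) and $2L^2\eta\le\rho/16$.

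iv) By (13), a retained $(p,q)$ with $p$ frequent has $|H_u(p\eta,q\eta)|\ge\gamma$. If its term in $\alpha_1(w-\Gamma(s),s)$ is positive, then $|w-p\eta|\le2\eta$ and $|s-q\eta|\le\eta$. Hence $|H_u(w,s)|\ge\gamma/2$.

Finally, $0\le a_t-a_t'\le2\sum T_p(\widehat w_{t-r})$, where the sum is over nonfrequent $p$. Shifting time changes an average by at most $C/n$. So $P_n(a_t-a_t')\le C\delta^{3/4}$, and (12) completes the proof. ■

### B. Properties of the Instruments

We now work on the event of Lemma 2. All functions below belong to $\mathcal S(C)$. For a pair $D=(\Delta,G)$, let $\bar D(w)$ and $V_D(w)$ be the mean and variance of $D(w+g(u),u)$ for uniform $u$. Define

$$N(D)=\bar P[a_tV_D(w_t)],\qquad \|D\|_*^2=N(\Delta)+\operatorname{Var}G .$$

Both $N^{1/2}$ and $\|\cdot\|_*$ are seminorms. Put $\omega_j=|U|^{j-1}$, which is at least $c$ for $j\le2M$. Independence of the inputs and the bound $|\widehat\psi_t-\psi_t|\le C(|\Gamma(u_t)|+\|\Gamma\|_2)$ give

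$$\bar P[a_{t,j}\psi_t(D)^2]=\omega_jN(D),\qquad\bar P\big[(\widehat\psi_t(D)-\psi_t(D))^2\big]\le C\delta^2. \tag{15}$$

Two applications of (12), with a shift of time between them, give

$$\bar P[a_{t+i}V_\Delta(w_{t+i})]\le4N(\Delta)+C\delta^2,\qquad0\le i\le2M. \tag{16}$$

*Lemma 3:* Let $t\le k\le t+2M$. There is a $\mathcal G_t$-measurable $\tau$, with $|\tau|\le C$, such that

$$\mathbb E\big[(a_k+b(u_k))(\Delta(y_k)-\tau)^2\,\big|\,\mathcal G_t\big]\le C\,\mathbb E[a_kV_\Delta(w_k)\mid\mathcal G_t]. \tag{17}$$

Moreover, for every interval $J\subset Y$,

$$\pi_n(J)|\Delta|_J^2\le CN(\Delta). \tag{18}$$

*Proof:* Condition on $\mathcal G_t$, and let $\nu$ be the expectation on the right of (17). As the inputs vary, $w_k$ ranges over an interval $W$.

Fix $w\in W$ and inputs that produce it, and let $s_0$ be the value of $u_{k-r}$ among them. With probability at least $c$, the other inputs are so close to their chosen values that $u_{k-r}=s_0$ would give $|w_k-w|\le\rho/8$. Property (★) and Lemma 2 iii) then yield

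$$P\big(a_k=1,\ |w_k-w|\le\rho/4\mid\mathcal G_t\big)\ge c .$$

So some $w'$ with $|w'-w|\le\rho/4$ has $V_\Delta(w')\le C\nu$. Since $w+X^\circ\subset w'+X$, (8) gives $|\Delta|^2_{w+X^\circ}\le C\nu$. This holds for every $w\in W$, and boundedly many applications of (10) give

$$|\Delta|^2_{W+X^\circ}\le C\nu. \tag{19}$$

Let $\tau$ be the average of $\Delta$ over $W+X^\circ$. The term with $b(u_k)$ in (17) is bounded by (19) and Lemma 2 ii). For the term with $a_k$, note that $a_k$ is $\mathcal F_{k-1}$-measurable and

$$\mathbb E[(\Delta(y_k)-\tau)^2\mid\mathcal F_{k-1}]=V_\Delta(w_k)+(\bar\Delta(w_k)-\tau)^2 .$$

Compare both $\bar\Delta(w_k)$ and $\tau$ with $\Delta$ on $w_k+X^\circ$. By (8) and (19), the last square is at most $C(V_\Delta(w_k)+\nu)$. This proves (17).

Now take $k=t$. If $[x-\rho,x+\rho]\subset w_t+X$, then $I_x=[x-\rho/2,x+\rho/2]$ lies in $W+X^\circ$. Averaging (19) over $t$ gives $\pi_n(J)|\Delta|_{I_x}^2\le CN(\Delta)$ for every $x\in J$. Then (10) gives (18). ■

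Define $R_0=(y,-g)$, $R_i=-(f_i,g_i)$ for $1\le i\le m$, and $R_i=0$ for $i>m$. The system (1) reads

$$\sum_{i\ge0}R_i[k-i]=v_k. \tag{20}$$

We have $N(R_0)=0$. The next lemma shows that $R_0$ is the only direction that the instruments miss. It is a quantitative form of the solution of Pexider's functional equation.

*Lemma 4:* For every pair $D$ there is a number $\lambda$, with $|\lambda|\le C$, such that $\|D-\lambda R_0\|_*^2\le CN(D)$.

*Proof:* For some $t$ and some values of the inputs before time $t-r$, the integral of $a_tV_D(w_t)$ over $u_{t-r}$ is at most $N(D)$. Restrict $u_{t-r}$ to an interval from Lemma 2 iii) and change variables by (★). This gives an interval $W_0$, of length at least $c$, with $\int_{W_0}V_D\le CN(D)$. In other words,

$$h(w,u)=\Delta(w+g(u))+G(u)-\bar D(w)\quad\text{satisfies}\quad\int_{W_0}\!\int h^2\,du\,dw\le CN(D).$$

Let $K$ be a smooth probability density supported inside $W_0$, with $|K|,|K'|\le C$. Put $\phi(x)=\int K(w)\Delta(w+x)\,dw$ and $\lambda=-\int K'\bar D$. Then $|\lambda|\le C$. Since $\int K'=0$,

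$$\phi(g(u))+G(u)=\int K\bar D+\int K(w)h(w,u)\,dw,$$

$$\phi'(g(u))=\lambda-\int K'(w)h(w,u)\,dw .$$

The second identity and (8) give $\int_X(\phi'-\lambda)^2\le CN(D)$. So the squared oscillation of $\phi(x)-\lambda x$ on $X$ is at most $CN(D)$. The first identity then gives $\operatorname{Var}(G+\lambda g)\le CN(D)$. Finally, $N(D-\lambda R_0)=N(D)$, so

$$N(\Delta-\lambda y)\le2N(D)+2\operatorname{Var}(G+\lambda g)\le CN(D).\qquad■$$

*Lemma 5:* Let $\xi_t$ be $\mathcal F_{t-1}$-measurable and bounded by $C$. Suppose that, given $\mathcal G_t$, it is a $C$-Lipschitz function of the inputs. For every pair $D$ and $\epsilon\in(0,1]$,

$$\big|\bar P[a_{t,j}\xi_t\widehat\psi_t(D)]\big|\le\epsilon N(D)+C_\epsilon\delta^2,$$

where $C_\epsilon$ may also depend on $\epsilon$.

*Proof:* The later inputs only contribute the factor $\omega_j\le1$, so take $j=1$. We have $\widehat w_t+\widehat g(s)=w_t+g(s)+\Gamma(s)-\Gamma(u_t)$. Taylor's formula and $\int\Gamma=0$ give

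$$\mathbb E[\widehat\psi_t(D)\mid\mathcal F_{t-1}]=-\chi_t+O(\delta^2),\qquad\chi_t=\int\Delta'(w_t+g(s))\Gamma(s)\,ds .$$

Subtracting $\lambda y$ from $\Delta$ does not change $\chi_t$. By Lemma 4, it is therefore enough to prove

$$|\bar P[a_t\xi_t\chi_t]|\le\epsilon N(\Delta)+C_\epsilon\delta^2\quad\text{for every }\epsilon. \tag{21}$$

Split $a_t$ into $a_t-a_t'$ and $a_t'$. By (8), (9) and Young's inequality,

$$|\xi_t\chi_t|\le C\delta V_\Delta(w_t)^{1/5}\le\tfrac\epsilon2V_\Delta(w_t)+C_\epsilon\delta^{5/4}.$$

By Lemma 2 iv), the weight $a_t-a_t'$ thus contributes at most $\frac\epsilon2N(\Delta)+C_\epsilon\delta^2$.

For $a_t'$, integrate first over $x=u_{t-r}$, with the other inputs fixed. By (★), $\partial w_t/\partial x=H_u(w_{t-r},x)$. Put $h(x)=a_t'\xi_t/H_u(w_{t-r},x)$ where $a_t'>0$, and $h(x)=0$ elsewhere. The weight $a_t'$ is the square of a $C$-Lipschitz function of $x$ that vanishes at $0$ and $1$. By Lemma 2 iv), $h$ is Lipschitz, vanishes at $0$ and $1$, and satisfies $|h'|\le C\sqrt{a_t}$ almost everywhere.

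Let $\tau$ be given by Lemma 3 with $k=t$. Integration by parts gives

$$\int a_t'\xi_t\Delta'(w_t+g(s))\,dx=-\int h'(x)\big(\Delta(w_t+g(s))-\tau\big)\,dx .$$

Multiply by $\Gamma(s)$ and integrate over $s$ and the other inputs. The Cauchy–Schwarz inequality and (17) give

$$|\mathbb E[a_t'\xi_t\chi_t|\mathcal G_t]|\le C\delta\,\mathbb E[a_t(\Delta(y_t)-\tau)^2|\mathcal G_t]^{1/2}\le C\delta\,\mathbb E[a_tV_\Delta(w_t)|\mathcal G_t]^{1/2}.$$

The average over $t$ is at most $C\delta N(\Delta)^{1/2}\le\frac\epsilon2N(\Delta)+C_\epsilon\delta^2$. This proves (21). ■

*Lemma 6:* For all $\lambda\in\mathbb R^{2m}$,

$$|\lambda|^2\le C\sum_{i=m+1}^{2m}\Big\|\sum_{l=1}^i\lambda_lR_{i-l}\Big\|_*^2 .$$

*Proof:* By (4) and (18), $\|(\Delta,G)\|_*^2\ge c(|\Delta|_J^2+\operatorname{Var}G)$ with $J=J_n$. So it suffices to prove the claim for the seminorm on the right.

Consider all triples consisting of a list of functions in $\mathcal S(L)$, an interval $J\subset[-L,L]$ of length $\kappa/2$ on which (3) holds for all $\mu$, and a unit vector $\lambda$. This set is compact, and the sum is continuous on it. It is therefore enough to show that the sum vanishes only for $\lambda=0$.

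Regard the $R_i$ as pairs of functions on $J$ and $[0,1]$, modulo constants. In a basis of their span, $R(z)=\sum_iR_iz^i$ has real polynomial coordinates $R^{(a)}(z)$. We have $R(0)\ne0$ and $\sum_i\mu^{m-i}R_i=(A_\mu,-B_\mu)$. By (3), the coordinates have no common complex zero, and at least one has degree $m$.

Put $\Lambda(z)=\sum_{l=1}^{2m}\lambda_lz^l$. If the sum vanishes, then

$$\Lambda R^{(a)}\equiv P^{(a)}\pmod{z^{2m+1}},\qquad\deg P^{(a)}\le m,\quad P^{(a)}(0)=0 .$$

The polynomial $R^{(a)}P^{(b)}-R^{(b)}P^{(a)}$ has degree at most $2m$ and is divisible by $z^{2m+1}$, so it is zero. Choose polynomials $K_a$ with $\sum_aK_aR^{(a)}=1$. Then $P^{(b)}=SR^{(b)}$ for all $b$, where $S=\sum_aK_aP^{(a)}$.

Comparing degrees shows that $S$ is constant, and evaluating at zero shows that $S=0$. Thus $\Lambda R\equiv0$ modulo $z^{2m+1}$. Since $R(0)\ne0$, we get $\Lambda=0$. ■

### C. Proofs of the Theorems

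*Proof of Theorem 1:* Let $Z_t$ denote the expression averaged in (5). By (15),

$$\tfrac12\omega_jN(D)-C\delta^2\le\bar P[a_{t,j}\widehat\psi_t(D)^2]\le2\omega_jN(D)+C\delta^2,\qquad\bar PZ_t^2\le C(N(D)+\delta^2). \tag{22}$$

*Part 1: The criterion is small at the true system.* For the true list $\theta^*$, we have $e_{t+j}(\theta^*)=v_{t+j}-\Gamma(u_{t+j})$. The second term is centered and independent of $a_{t,j}\widehat\psi_t(D)$. Lemma 5 with $\xi_t=v_{t+j}$, together with (22), gives

$$\bar PZ_t\le-\tfrac14\omega_jN(D)+C\delta^2 .$$

By (11) with small $\epsilon$, $P_nZ_t\le C\delta^2$ for all $D$ and $j$. Hence

$$Q_n(\theta^*)\le C\delta^2. \tag{23}$$

*Part 2: A small criterion determines the system up to a linear filter.* Fix any $\theta\in\Theta_m$ and put $\Omega=Q_n(\theta)+\delta^2$. Note that $Q_n\ge0$. Let $E_0=(0,-\Gamma)$, $E_i=(f_i,g_i)-\theta_i$ for $1\le i\le m$, and $E_i=0$ for $i>m$. Then

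$$e_k(\theta)=v_k+\sum_{i\ge0}E_i[k-i].$$

We construct $\lambda_1,\dots,\lambda_{2m}$, each bounded by $C$, such that

$$\widetilde E_i=E_i-\sum_{l=1}^i\lambda_lR_{i-l}\quad\text{satisfies}\quad\|\widetilde E_i\|_*^2\le C\Omega,\qquad0\le i\le2m. \tag{24}$$

The case $i=0$ is Lemma 2 i). Suppose that (24) holds for $i<j$, and put $D=E_j-\sum_{l=1}^{j-1}\lambda_lR_{j-l}$. Using (20) at the times $t+j-l$, we obtain

$$\begin{aligned}e_{t+j}(\theta)={}&\sum_{i=0}^{j-1}\widetilde E_i[t+j-i]+D[t]\\&+\sum_{i>j}\Big(E_i-\sum_{l=1}^{j-1}\lambda_lR_{i-l}\Big)[t+j-i]+v_{t+j}+\sum_{l=1}^{j-1}\lambda_lv_{t+j-l}.\end{aligned} \tag{25}$$

For $1\le i<j$ we have $a_{t,j}\le b(u_{t+j-i})$, and $\widetilde E_0$ has no output component. Center each output component by the number $\tau$ of Lemma 3, and each input component by its integral. By (16), (17) and the induction hypothesis, the first sum in (25) is then $\zeta_t+\tau_t$, where $\tau_t$ is bounded and $\mathcal G_t$-measurable and

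$$\bar P[a_{t,j}\zeta_t^2]\le C\Omega .$$

Also $D[t]=\psi_t(D)+\bar D(w_t)$. Therefore

$$e_{t+j}(\theta)=\psi_t(D)+\zeta_t+\xi_t,$$

where $\xi_t$ is the sum of $\tau_t$, $\bar D(w_t)$ and the second line of (25). This $\xi_t$ satisfies the hypotheses of Lemma 5. By (15), (22), Lemma 5 and the Cauchy–Schwarz inequality,

$$\bar P[a_{t,j}e_{t+j}(\theta)\widehat\psi_t(D)]\ge\tfrac12\omega_jN(D)-C\Omega .$$

Choose a constant $\sigma\in(0,1/8]$ with $\sigma D\in\mathcal S(1)^2$, and use $\sigma D$ as the test pair in (5). By (22),

$$\bar PZ_t\ge(\sigma/2-2\sigma^2)\omega_jN(D)-C\Omega\ge cN(D)-C\Omega .$$

By (11) with small $\epsilon$, the same bound holds for $P_nZ_t$, with other constants. Since $P_nZ_t\le Q_n(\theta)\le\Omega$, we get $N(D)\le C\Omega$. Lemma 4 now supplies $\lambda_j$ and proves (24) for $i=j$.

*Part 3: Coprimeness removes the filter.* For $m<i\le2m$ we have $E_i=0$. Hence (24) and Lemma 6 give $|\lambda|^2\le C\Omega$. Using (24) again,

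$$\|(f_i,g_i)-\theta_i\|_*^2\le C(Q_n(\theta)+\delta^2),\qquad1\le i\le m,\quad\theta\in\Theta_m. \tag{26}$$

A list of length $l<m$ is an element of $\Theta_m$ with $\theta_m=0$. Condition (3) at $\mu=0$, with (4), (9) and (18), gives $\|(f_m,g_m)\|_*^2\ge c$. So (26) implies $Q_n(\theta)>\delta$ for every such list. In view of (23), $\widehat m=m$ and $Q_n(\widehat\theta)\le C\delta^2$. Then (26) gives

$$N(\widehat f_i-f_i)+\operatorname{Var}(\widehat g_i-g_i)\le C\delta^2,\qquad1\le i\le m. \tag{27}$$

The theorem follows from (27), (18) and Lemma 2 i). ■

*Proof of Theorem 2:* 1) Regard the coefficients of $R(z)=\sum_iR_iz^i$ as pairs on $Y$ and $[0,1]$, modulo constants. A common zero $\mu\ne0$ gives $R(1/\mu)=0$. Thus $R=PR^\circ$, where $P$ is a real scalar polynomial of degree one or two with $P(0)=1$. If $\mu=0$, then $R_m=0$ and we take $P=1$. In both cases $R_0^\circ=R_0$ and $\deg R^\circ<m$.

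Choose representatives of the coefficients and put $\widetilde v_k=\sum_iR_i^\circ[k-i]$. By (20),

$$\sum_lP_l\widetilde v_{k-l}=v_k+\text{const},\qquad k\ge1 .$$

The starting values of this recursion are functions of the initial state. So $\widetilde v$ does not depend on the input sequence. It is bounded because the signals are bounded. Since $R^\circ_0=R_0$, the definition of $\widetilde v_k$ is a system of the form (1), of order less than $m$, with the same outputs.

For every real $s$, the coefficients of $(1+sz)R^\circ(z)$ define another system with these outputs and the disturbance $\widetilde v_k+s\widetilde v_{k-1}$. These systems are distinct modulo constants, since their coefficients of $z$ are $R_1^\circ+sR_0$.

2) Use (7), with $v_k$ i.i.d. of density $p(x)=\cos^2(\pi x/2)$ on $[-1,1]$ and independent of the input. Let $\phi\ne0$ be smooth and supported in $(0,1/2)$, with $\int\phi=0$. Put

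$$K=\lceil n^{1/(2\beta+1)}\rceil,\qquad\phi_i(y)=c_0K^{-\beta}\phi(Ky-i/2),\quad0\le i<K .$$

Let $f$ range over the sums of subsets of the $\phi_i$. For small $c_0$, Example 2 shows that the assumptions hold. Given the past observations, $w_k\in[1/8,3/8]$ with probability at least $c$. This event implies $[x-\rho,x+\rho]\subset w_k+X$ for all $x\in J$. Azuma's inequality gives the claim on $\pi_n(J)$.

Consider two members of the family that differ by $\phi_i$. Since $\sqrt p$ is Lipschitz with compact support, their transition densities at time $k$ have Hellinger affinity $h_k\ge1-C\phi_i(y_{k-1})^2$. Let $P^\circ$ be the law whose transition densities are the normalized geometric means of the two. Under $P^\circ$, each $y_k$ is still the sum of the uniform $u_k$ and an independent variable, so it has density at most one. The affinity of the two laws of the data is therefore

$$\mathbb E^\circ\prod_kh_k\ge1-C\sum_k\mathbb E^\circ\phi_i(y_{k-1})^2\ge1-Cn\int\phi_i^2\ge\tfrac12$$

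for small $c_0$. Every test between the two laws thus has total error probability at least $1/8$ [19, Ch. 2].

The $\phi_i$ are orthogonal to each other and to constants, so

$$|\widetilde f_1-f|_J^2\ge\sum_i\Big(\int(\widetilde f_1-f)\phi_i\Big)^2\Big/\int\phi_i^2 .$$

Rounding the $i$th coefficient of $\widetilde f_1$ gives a test, and an error of that test makes the $i$th term at least $\frac14\int\phi_i^2$. Averaging over the family, as in Assouad's lemma [19], gives risk at least $cK\int\phi_0^2\ge c\delta^2$. ■

*Proof of Theorem 3:* By (12) and (22),

$$\tfrac14N(\widehat f_j)-C\delta^2\le P_n[a_t\widehat\psi_t(\widehat f_j)^2]\le4N(\widehat f_j)+C\delta^2 .$$

By (27), the statistic lies between $cN(f_j)-C\delta^2$ and $CN(f_j)+C\delta^2$. We have $N(f_j)=0$ if $f_j$ is constant on $Y$, and $N(f_j)\ge c\pi_n(J)|f_j|_J^2$ by (18). The input variables are handled directly by Theorem 1. This proves 1)–3).

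The failure probabilities are summable, so the Borel–Cantelli lemma applies. The condition in 3) eventually holds if $f_j$ is nonconstant on an interval $J$ with $\liminf_n\pi_n(J)>0$. If $f_j$ is analytic and nonconstant, then $|f_j|_J$ has a positive minimum over the intervals $J\subset Y$ of length $\kappa/2$, and we use (4). ■

*Proof of Theorem 4:* Putting $v^\circ$ and all the further inputs into $\mathcal F_0$ shows that Theorem 1 applies. With $\Delta_i=f_i-\widehat f_i$, (12) and (27) give

$$P_n[a_tV_{\Delta_i}(w_t)]\le C\delta^2. \tag{28}$$

Fix $\ell$. Now use the filtration that contains $v^\circ$ and the other channels from the start, and reveals $(u_k,x_{\ell,k})$ at time $k$. Denote the corresponding objects by $\mathcal G_t'$ and $\bar P'$. Given $\mathcal G_t'$, the signals are $C$-Lipschitz functions of $6M+2$ uniform variables, with $C$ independent of $d$.

Lemma 1 holds for this filtration. So does (17), because its proof uses only this Lipschitz property, (★), and the properties of $\widehat g,\alpha,U$ in Lemma 2 ii) and iii). Fix $0\le j\le M$. By (12), (17) and (28), there are bounded $\mathcal G_t'$-measurable $\tau_{t,i}$ such that

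$$\zeta_t=\sum_{i=1}^{\min(j,m)}\big(\Delta_i(y_{t+j-i})-\tau_{t,i}\big)\quad\text{satisfies}\quad\bar P'[b_{t,j}\zeta_t^2]\le C\delta^2 .$$

Neither $b_{t,j}$ nor $e_{t+j}(\widehat\theta)-g_{\ell j}(x_{\ell,t})-\zeta_t$ depends on $x_{\ell,t}$. Hence, for centered $\phi$,

$$\Big|\bar P'\big[b_{t,j}e_{t+j}(\widehat\theta)\phi(x_{\ell,t})\big]-|U|^j\int g_{\ell j}\phi\Big|\le C\delta\|\phi\|_2 .$$

Take $\phi=\widehat g_{\ell j}-g_{\ell j}$. Minimality of $\widehat g_{\ell j}$ and (11) give

$$|U|^j\|\phi\|_2^2\le C\delta\|\phi\|_2+C\epsilon\|\phi\|_2^2+C\delta^2/\epsilon .$$

A small constant $\epsilon$ yields $\|\phi\|_2^2\le C\delta^2$. A union bound over $\ell$ and $j$ finishes the proof. ■
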